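# The price of unbiasedness in stochastic gradient-free optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the smallest mean squared error with which the minimizer of a smooth strongly convex expectation can be estimated from $k$ function values on average, when the bias must not exceed $\delta$. The result covers every modulus of continuity of the Hessian, and it depends on how often a sample may be evaluated. With two values per sample, no unbiased estimator has both finite variance and finite expected cost, even for analytic objectives. Under a Lipschitz Hessian the optimal error then grows like $(\log\log(1/\delta))^2$. With three values per sample, exact unbiasedness is possible if and only if the modulus satisfies Dini's condition, and it then costs only a constant factor. Further values never improve the order. Under Lipschitz gradients alone, the factor $\log^2(1/\delta)$ of multilevel Monte Carlo is optimal.

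## 1. Introduction

We study the stochastic optimization problem

$$x_*=\arg\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\mathbb E_\xi[f(x,\xi)],\tag{1.1}$$

where $F$ is smooth and strongly convex and only values of $f$ are available. A method is called *$m$-point* if it evaluates each sample function $f(\cdot,\xi)$ at no more than $m$ points.

Two points are enough for the usual convergence rates [7, 14]. In particular, Luo and Xu [12] showed by a mean-variance analysis that a two-point iteration has error $O(1/k)$ on (1.1). Their further claim of an $O(1/k^2)$ rate for a momentum variant uses a hypothesis on the mean of the iterates [12, Assumption 4.1]. Together with the rate $O(1/k)$, that hypothesis makes the squared bias $O(k^{-1-\kappa})$ for some $\kappa>0$. This raises a question about all methods: how small can the bias be at a given variance and cost?

The question matters whenever independent runs are averaged or a minimizer is fed to an outer stochastic algorithm, because averaging does not remove bias. Blanchet, Glynn and Pei [3, 4] constructed unbiased estimators of $x_*$ under smoothness and moment conditions, using exact minimizers of empirical objectives. Asi, Carmon, Jambulapati, Jin and Sidford [1] used only stochastic subgradients. They obtained mean squared error $\epsilon^2$ and bias $\delta\le\epsilon$ at expected cost $O(\epsilon^{-2}\log^2(1/\delta))$, and built several optimization methods on this estimator. These works give no lower bound on the cost of reducing the bias.

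In this work we give matching upper and lower bounds. Let $\omega\le1$ be the normalized modulus of continuity of the Hessian. Let $V_m(k,\delta)$ be the minimax mean squared error of $m$-point methods with expected cost at most $k$ and bias at most $\delta$. We prove that, for all large $k$ and all $0\le\delta\le\sqrt{d/k}$,

$$V_m(k,\delta)\asymp\frac dk\,\Lambda_m^2,\qquad \Lambda_m=1+\int_\delta^{\sqrt{d/k}}\gamma_m(r)\frac{\mathrm dr}r,\qquad \gamma_m=\begin{cases}1/\log(e/\omega),&m=2,\\ \omega,&3\le m\le\infty.\end{cases}\tag{1.2}$$

The constants do not depend on $d,\omega,m,k$ or $\delta$. For fixed $k$, the growth of $V_m$ as $\delta\to0$ is as follows.

| Regularity of the Hessian | $m=2$ | $m\ge3$ |
|---|---|---|
| bounded only ($\omega\equiv1$) | $\log^2\frac1\delta$ | $\log^2\frac1\delta$ |
| $\omega(r)\asymp\log^{-a}\frac1r$, $0<a<1$ | $(\log\frac1\delta/\log\log\frac1\delta)^2$ | $\log^{2-2a}\frac1\delta$ |
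| $\omega(r)\asymp\log^{-a}\frac1r$, $a>1$ | $(\log\frac1\delta/\log\log\frac1\delta)^2$ | bounded |
| Hölder or Lipschitz | $(\log\log\frac1\delta)^2$ | bounded |

The column $m=2$ also describes methods that receive one stochastic gradient per sample. Hence the squared logarithm in [1] cannot be improved in general. Under a Hölder Hessian its logarithm becomes an iterated logarithm, but even analyticity does not permit exact unbiasedness. A third function value does.

Our upper bounds use the randomized multilevel technique [3, 8, 15], Gaussian smoothing [2, 14] and the classical one-step Newton correction. Telescoping over difference radii was used in [13] to debias gradient estimates. The small bias of stochastic gradient iterates under a Lipschitz Hessian goes back at least to [17].

Our lower bounds are in the spirit of the van Trees and sequential Cramér–Rao inequalities [9, 16]. For bias-variance obstructions at fixed sample size, see [5, 10, 11]. Adaptive rates for nested expectations are the subject of the recent preprints [6, 18]. Our Family A below makes the minimizer a known function of a Gaussian mean, which is close to that setting, and we claim no priority for its scalar Lipschitz case. The two-point bound needs a different argument, because the method chooses where to observe an unknown function.

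Section 2 gives the assumptions and the framework. Sections 3 and 4 construct the two-point and three-point methods. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Assumptions and analysis framework

### 2.1. Assumptions of objectives

We rescale $x$ and $f$ so that the strong convexity constant and the noise level are $1$. Fix $L\ge2$ and $R>0$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

**Assumption 2.1 (Smooth samples and strong convexity).** Each $f(\cdot,\xi)$ has an $L$-Lipschitz gradient. The function $F$ is finite and $1$-strongly convex, $\|x_*\|\le R$, and $\mathbb E\|\nabla f(x_*,\xi)\|^2\le1$.

Fix a nondecreasing function $\omega:(0,\infty)\to(0,1]$ such that $\omega(r)/r$ is nonincreasing, and put $\omega(0)=0$.

**Assumption 2.2 (Modulus of the Hessian).** $F\in C^2$ and $\|\nabla^2F(x)-\nabla^2F(y)\|\le L\,\omega(\|x-y\|)$ for all $x,y$.

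For $\omega\equiv1$ this inequality is automatic. Let $\mathcal P$ be the class of problems satisfying both assumptions, and write $H=\nabla^2F(x_*)$. For all $r,t>0$,

$$\min(1,t/r)\,\omega(r)\le\omega(t)\le(1+t/r)\,\omega(r).\tag{2.1}$$

Consequently,

$$\|\nabla F(x_*+w)-Hw\|\le L\,\omega(r)\big(\|w\|+\|w\|^2/r\big).\tag{2.2}$$

### 2.2. Bias-variance framework

An $m$-point method knows $d,L,R,\omega$ and has access to independent samples $\xi_1,\xi_2,\dots$ through values $f(x,\xi_i)$. It chooses the pairs $(x,i)$ adaptively, possibly at random, and uses each $i$ at most $m$ times. It stops at a time of its choice and returns $T\in\mathbb R^d$. Its cost is the number of evaluations. Define

$$V_m(k,\delta)=\inf\ \sup_{\mathcal P}\ \mathbb E\|T-x_*\|^2,$$

where the infimum is over $m$-point methods that have expected cost at most $k$ and $\|\mathbb ET-x_*\|\le\delta$ on every problem in $\mathcal P$.

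Put $\rho_n=\sqrt{d/n}$ and $\mathbb V[T]=\mathbb E\|T-\mathbb ET\|^2$. We always assume $0\le\delta\le\rho_k$. Constants $c,C$ depend only on $L$, and in Section 5 they are absolute unless stated otherwise. Constants $K$ may depend on $d,L,R,\omega$, and "large" means larger than such a constant.

Both of our methods use the following standard randomization.

**Lemma 2.3.** Let $1\le J\le\infty$ and $1\le n_0=\lfloor k/80\rfloor\le n_1\le\cdots$. For $0\le j\le J$, suppose an $m$-point procedure produces $\Delta_j$ with at most $40n_j$ evaluations. Suppose that $\mathbb E\|\Delta_j\|^2\le b_j^2d/n_j$ for $j\ge1$, where $b_j>0$ and $B=\sum_{j=1}^Jb_j<\infty$. Then some $m$-point method of expected cost at most $k$ satisfies

$$\mathbb ET=\sum_{j=0}^J\mathbb E\Delta_j,\qquad \mathbb V[T]\le\mathbb V[\Delta_0]+B^2d/n_0.$$

*Proof.* Let $p_j=b_jn_0/(Bn_j)\le1$. Take $T=\Delta_0+\sum_{j\ge1}\iota_j\Delta_j/p_j$, where $\iota_j$ is Bernoulli with mean $p_j$, all variables are independent, and $\Delta_j$ is computed only if $\iota_j=1$. Since $\sum p_j\le1$, the sum is almost surely finite. The expected cost is at most $40n_0+40\sum p_jn_j=80n_0$. The mean is as stated because $\sum_{j\ge1}\mathbb E\|\Delta_j\|<\infty$. The terms with $j\ge1$ have total variance at most $\sum b_j^2d/(n_jp_j)=B^2d/n_0$. ∎

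For large $k$ we have $\rho_k\le\rho_{n_0}\le10\rho_k$.

## 3. Two-point method

### 3.1. Methods

We start from the iteration of [12]. Let $X_0=0$, let the $\zeta_t$ be independent and uniform on $\{\pm1\}^d$, and set

$$X_t=X_{t-1}+\big(f(X_{t-1},\xi_t)-f(X_{t-1}+\alpha_t\zeta_t,\xi_t)\big)\zeta_t,\qquad \alpha_t=\frac2{t+t_0},\quad t_0=\lceil16d^2L^2\rceil.$$

The run lengths grow at a speed determined by $\omega$:

$$n_{j+1}=Q_jn_j,\qquad Q_j=\lceil e/\omega(\rho_{n_j})\rceil.$$

Let $\Delta_0=X_{n_0}$. Let $\Delta_{j+1}$ be a copy of $X_{n_{j+1}}$ minus the average of $Q_j$ independent copies of $X_{n_j}$. Then $\Delta_j$ costs at most $4n_j$ evaluations.

### 3.2. Expectation analysis

**Lemma 3.1.** For large $n$, we have $\mathbb E\|X_n-x_*\|^2\le21\rho_n^2$ and

$$\|\mathbb EX_n-x_*\|\le C\rho_n\omega(\rho_n)+K/n\le C'\rho_n\sqrt{\omega(\rho_n)}.$$

*Proof.* Write $e_t=X_t-x_*$. Then $e_t=e_{t-1}-\alpha_t(g_t+q_t)$, where

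$$g_t=\zeta_t\zeta_t^{\mathrm T}\nabla f(X_{t-1},\xi_t),\qquad\|q_t\|\le L\alpha_td^{3/2}/2.$$

Given the past, $g_t$ has mean $\nabla F(X_{t-1})$ and second moment at most $2d(1+L^2\|e_{t-1}\|^2)$. Using strong convexity, $2\|e\|\|q\|\le\|e\|^2/2+2\|q\|^2$ and $\alpha_t\le1/(8d^2L^2)$, we get

$$\begin{aligned}\mathbb E\|e_t\|^2&\le\big(1-\tfrac32\alpha_t+4dL^2\alpha_t^2\big)\mathbb E\|e_{t-1}\|^2+4d\alpha_t^2+L^2d^3\alpha_t^3\\&\le(1-\alpha_t)\,\mathbb E\|e_{t-1}\|^2+5d\alpha_t^2.\end{aligned}$$

The weights $w_t=(t+t_0)(t+t_0-1)$ satisfy $w_t(1-\alpha_t)=w_{t-1}$ and $w_t\alpha_t^2\le4$. Multiplying by $w_t$ and summing gives $n^2\mathbb E\|e_n\|^2\le t_0^2R^2+20dn$, which proves the first bound.

Since $\|I-\alpha_tH\|\le1-\alpha_t$, we also have

$$w_t\|\mathbb Ee_t\|\le w_{t-1}\|\mathbb Ee_{t-1}\|+2(t+t_0)\,\mathbb E\|\nabla F(X_{t-1})-He_{t-1}\|+K.$$

For large $t$, (2.2) and the first bound show that the middle term is at most $Ct\rho_t\omega(\rho_t)$. For the remaining $t$ it is at most $K$. The quantity $t\rho_t\omega(\rho_t)=d\,\omega(\rho_t)/\rho_t$ is nondecreasing in $t$. Summation therefore gives $n^2\|\mathbb Ee_n\|\le Cn^2\rho_n\omega(\rho_n)+Kn$. The last inequality of the lemma follows from $\omega(1)\rho_n\le\omega(\rho_n)\le1$. ∎

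### 3.3. Variance analysis

**Theorem 3.2.** For large $k$ and $\delta>0$, $V_2(k,\delta)\le C\Lambda_2^2\,d/k$.

*Proof.* By Lemma 3.1, the average of $Q_j$ copies of $X_{n_j}$ has mean squared error at most

$$21d/n_{j+1}+C\omega(\rho_{n_j})\,d/n_j\le Cd/n_{j+1}.$$

Hence $\mathbb E\|\Delta_j\|^2\le Cd/n_j$ for $j\ge1$. Let $J\ge1$ be the first index with $5\rho_{n_J}\le\delta$. Lemma 2.3 gives an estimator with mean $\mathbb EX_{n_J}$, so its bias is at most $\delta$. Its variance is at most $CJ^2d/k$.

It remains to bound $J$. For $\rho_{n_{j+1}}\le r\le\rho_{n_j}$, (2.1) gives $e/\omega(r)\le Q_j^{3/2}$. This interval has logarithmic length $\frac12\log Q_j$, so it contributes at least $1/3$ to $\int\gamma_2\,\mathrm dr/r$. Since $\gamma_2\le1$,

$$\frac{J-1}3\le\int_{\delta/5}^{10\rho_k}\gamma_2(r)\frac{\mathrm dr}r\le\Lambda_2+\log50.$$

Adding the squared bias, which is at most $d/k$, completes the proof. ∎

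## 4. Three-point method with Newton correction

With three values we can compute the second difference

$$\mathcal S_\xi(y,y')=f(y,\xi)+f(y',\xi)-2f\big(\tfrac{y+y'}2,\xi\big),\qquad|\mathcal S_\xi(y,y')|\le\tfrac L4\|y-y'\|^2.\tag{4.1}$$

It cancels the affine part of the noise. This lets us estimate the difference of two Newton steps much more accurately than either step.

### 4.1. Methods

Let $z\sim N(0,I_d)$ and $G_h(x)=\mathbb E\nabla F(x+hz)$. By Gaussian integration by parts,

$$g_h(x)=\frac{f(x+hz,\xi)-f(x-hz,\xi)}{2h}\,z,\qquad M_h(x)=\frac{\mathcal S_\xi(x+hz,x-hz)}{2h^2}\,(zz^{\mathrm T}-I)$$

have means $G_h(x)$ and $\mathbb E\nabla^2F(x+hz)$. Using four independent samples, define

$$\begin{aligned}U_h(x,x')={}&\frac z{2h}\big[\mathcal S_{\xi_1}(x+hz,x'-hz)-\mathcal S_{\xi_2}(x-hz,x'+hz)\big]\\&+\frac z{4h}\big[\mathcal S_{\xi_3}(x',x'-2hz)-\mathcal S_{\xi_4}(x',x'+2hz)\big].\end{aligned}$$

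Expanding (4.1) shows that the first line has mean $G_h(x)-G_h(x')$ and the second has mean $G_h(x')-G_{2h}(x')$. Thus

$$\mathbb EU_h(x,x')=G_h(x)-G_{2h}(x').\tag{4.2}$$

For an integer $n$, put $h=n^{-1/2}$ and construct a *pair $(x,A)$ of order $n$* as follows.

1. Let $x$ be the coordinatewise median of five independent copies of $X_n$.
2. Take another independent copy $\tilde X$ of $X_n$, and let $\bar M$ be the average of $n$ draws of $M_h(\tilde X)$.
3. Set $\hat H=\bar M+(1-\lambda_{\min}(\bar M))_+I$ and $A=\hat H^{-1}$.

This costs $15n$ evaluations. The variables $x$ and $A$ are independent, and $\|A\|\le1$. The associated Newton point, which is not computed, is

$$Y_n=x-AG_h(x).$$

Now let $n_j=4^jn_0$. For $j=0$, take a pair of order $n_0$ and put $\Delta_0=x-A\bar g$, where $\bar g$ averages $n_0$ fresh draws of $g_h(x)$. For $j\ge1$, take independent pairs $(x,A)$ and $(x',A')$ of orders $n_j$ and $n_{j-1}$, let $h=n_j^{-1/2}$, and put

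$$\Delta_j=x-x'-A\bar U-(A-A')\bar g'.\tag{4.3}$$

Here $\bar U$ and $\bar g'$ average $n_j$ fresh draws of $U_h(x,x')$ and $g_{2h}(x')$, respectively. Each sample is evaluated at most three times, and $\Delta_j$ costs at most $40n_j$ evaluations.

### 4.2. Expectation analysis

Write $\beta_n=\omega(\rho_n)+n^{-1/4}$.

**Lemma 4.1.** For large $n$, a pair of order $n$ satisfies

$$\|x-x_*\|_{L^4}\le C\rho_n,\qquad\|A-H^{-1}\|_{L^2}\le C\beta_n,\qquad\|Y_n-x_*\|_{L^2}\le C\beta_n\rho_n.$$

*Proof.* Let $v_a$ be the mean squared error of coordinate $a$ of $X_n$. The median errs by more than $t$ only if three of the five copies do, which has probability at most $10(v_a/t^2)^3$. The fourth moment of its error is therefore at most $21v_a^2$. Minkowski's inequality gives $\|x-x_*\|_{L^4}^2\le\sqrt{21}\sum_av_a\le C\rho_n^2$.

By (4.1), $\bar M$ differs from its conditional mean by at most $Kn^{-1/2}$ in $L^2$. Since $\|hz\|_{L^4}\le C\rho_n$, Assumption 2.2 and (2.1) show that this conditional mean is within $C\omega(\rho_n)$ of $H$ in $L^2$. As $H\succeq I$ and $\hat H\succeq I$, Weyl's inequality gives

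$$\|A-H^{-1}\|\le\|\hat H-H\|\le2\|\bar M-H\|.$$

This proves the second bound.

For the third, write

$$Y_n-x_*=(H^{-1}-A)H(x-x_*)-A\big(G_h(x)-H(x-x_*)\big).$$

By independence, the first term has $L^2$ norm at most $C\beta_n\rho_n$. For the second, apply (2.2) with $w=x-x_*+hz$ and $r=\rho_n$, and use $\|w\|_{L^4}\le C\rho_n$. ∎

### 4.3. Variance analysis

**Lemma 4.2.** For large $k$, we have $\mathbb E\Delta_0=\mathbb EY_{n_0}$ and $\mathbb V[\Delta_0]\le Cd/k$. For $j\ge1$,

$$\mathbb E\Delta_j=\mathbb EY_{n_j}-\mathbb EY_{n_{j-1}},\qquad\mathbb E\|\Delta_j\|^2\le C\beta_{n_j}^2d/n_j.$$

*Proof.* Consider a pair of order $n$. The difference quotient in $g_h(x)$ is within $L\|z\|(\|x-x_*\|+h\|z\|)$ of $z^{\mathrm T}\nabla f(x_*,\xi)$. Hence

$$\mathbb E\|g_h(x)\|^2\le2(d+2)+K/n\le7d.\tag{4.4}$$

Together with Lemma 4.1, this proves the claims about $\Delta_0$.

Let $j\ge1$ and $n=n_j$. By (4.2), the conditional mean of (4.3) given the two pairs is $Y_{n_j}-Y_{n_{j-1}}$. Its $L^2$ norm is at most $C\beta_n\rho_n$, because $\beta_{n/4}\le2\beta_n$. By (4.1),

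$$\|U_h(x,x')\|\le C\|z\|\big(\|x-x'\|^2/h+h\|z\|^2\big),$$

and the right side has second moment at most $K/n$. The expected conditional variance of $A\bar U$ is thus at most $K/n^2\le\beta_n^2d/n$. Finally, $A-A'$ is independent of $(x',\bar g')$ and has $L^2$ norm at most $C\beta_n$. By (4.4), the expected conditional variance of $(A-A')\bar g'$ is at most $C\beta_n^2d/n$. ∎

**Theorem 4.3.** For large $k$ and $\delta\ge0$, $V_3(k,\delta)\le C\Lambda_3^2\,d/k$.

*Proof.* We may assume $\Lambda_3<\infty$. Lemma 4.1 gives $\|\mathbb EY_n-x_*\|\le C_1\rho_n$ for some $C_1\ge2$. Let $J$ be the first index with $C_1\rho_{n_J}\le\delta$, and let $J=\infty$ if $\delta=0$. Since $\rho_{n_j}$ halves at each level,

$$\sum_{j=1}^J\beta_{n_j}\le C+\frac1{\log2}\int_{\delta/(2C_1)}^{10\rho_k}\omega(r)\frac{\mathrm dr}r\le C\Lambda_3.$$

Apply Lemma 2.3 with $b_j=C\beta_{n_j}$. The mean of the resulting estimator is $\mathbb EY_{n_J}$, or $x_*$ if $J=\infty$, and its variance is at most $C\Lambda_3^2d/k$. ∎

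## 5. Lower bounds

We place one random sign in the minimizer at each of $J$ scales $r_1>\dots>r_J$. An estimator with small bias must correlate with every sign. We then bound a weighted sum of these correlations by the cost and second moment of the estimator, with a constant independent of $J$.

### 5.1. Hard objectives

Fix $\chi\in C_c^\infty((-1,1))$ with $|\chi|\le1$, $\chi=1$ on $[-\frac14,\frac14]$ and $\int\chi=0$. Let $r_0=2$ and $0<r_j\le r_{j-1}/16$. For a word $v\in\{\pm1\}^j$ of length $|v|=j\ge0$, put

$$c_v=\sum_{i\le j}v_ir_i,\qquad I_v=(c_v-r_j/2,\ c_v+r_j/2),\qquad\chi_v(x)=\chi\big(2(x-c_v)/r_j\big).$$

The intervals of the two children of $v$ are disjoint and lie in $[c_v-r_j/8,\,c_v+r_j/8]$, where $\chi_v=1$. In particular, for $|u|\le|v|$, the value $\chi_u(c_v)$ is $1$ if $u$ is a prefix of $v$ and $0$ otherwise.

**Lemma 5.1.** There is an absolute constant $\eta\in(0,1/16]$ such that every finite sum $h=\sum a_v\chi_v$ with $|a_v|\le\eta\,r_{|v|}\omega(r_{|v|})$ satisfies

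$$|h'|\le1/8,\qquad|h'(x)-h'(y)|\le\omega(|x-y|)/8.$$

*Proof.* For $|v|=j$, the function $a_v\chi_v'$ is bounded by $C\eta\omega(r_j)$ and has Lipschitz constant at most $C\eta\omega(r_j)/r_j$. By (2.1), its increment over a distance $t$ is at most $C\eta\omega(t)$. The sets $\{\chi_v'\ne0\}$ are pairwise disjoint, so at most one term is nonzero at $x$ and at most one at $y$. Take $\eta$ small. ∎

Fix an odd integer $J$. We define two families of univariate objectives $F_\varepsilon$, indexed by independent uniform signs $\varepsilon$. Each has a minimizer $x_\varepsilon$ and a test function $\psi$.

**Family A (for $m\ge3$).** Let $r_{j+1}=r_j/16$ for $j\ge1$, and let $\sigma_j=(-1)^{j-1}$. Define

$$\varphi(\theta)=\tfrac34\theta+\eta\sum_{j=1}^J\sigma_jr_j\omega(r_j)\sum_{|v|=j}v_j\chi_v(\theta).$$

By Lemma 5.1, $5/8\le\varphi'\le7/8$. Let $\Phi$ be a primitive of $\varphi^{-1}$. Then $1\le\Phi''\le2$, and $\Phi''$ has modulus at most $(8/5)^3\omega/8\le\omega$. For $\varepsilon\in\{\pm1\}^J$, let $h_\varepsilon$ be the constant $\sum_jr_j\varepsilon_j$ and set

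$$F_\varepsilon(x)=\Phi(x)-h_\varepsilon x,\qquad\psi=\sum_j\sigma_j\varepsilon_j/r_j.$$

The minimizer is $x_\varepsilon=\varphi(h_\varepsilon)=\sum_j(\frac34+\eta\sigma_j\omega(r_j))r_j\varepsilon_j$. Since $J$ is odd,

$$\Gamma:=\mathbb E[x_\varepsilon\psi]=\tfrac34+\eta\sum_{j=1}^J\omega(r_j).\tag{5.1}$$

**Family B (for $m=2$).** Let $r_{j+1}=\eta r_j\omega(r_j)$ for $j\ge1$, and let $\sigma_j=1$. Give each word $v$ of length less than $J$ its own sign $\varepsilon_v$, and set

$$h_\varepsilon=\sum_vr_{|v|+1}\varepsilon_v\chi_v,\qquad\Phi_\varepsilon(x)=\int_{-\infty}^xh_\varepsilon,\qquad F_\varepsilon(x)=\tfrac34x^2-\tfrac32\Phi_\varepsilon(x).$$

The function $\Phi_\varepsilon$ vanishes outside $(-1,1)$. If $r_1\le2\eta\omega(2)$, Lemma 5.1 shows that $1\le F_\varepsilon''\le2$ and that $F_\varepsilon''$ has modulus at most $\omega$.

The signs determine a path. Let $\pi_1$ be the empty word, and let $\pi_{j+1}$ be $\pi_j$ followed by the letter $\varepsilon_{\pi_j}$. The point $c_{\pi_{J+1}}$ is fixed by $h_\varepsilon$, so $x_\varepsilon=\sum_jr_j\varepsilon_{\pi_j}$. The signs along the path are independent and uniform. With $\psi=\sum_j\varepsilon_{\pi_j}/r_j$ we obtain

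$$\Gamma:=\mathbb E[x_\varepsilon\psi]=J.\tag{5.2}$$

In both families,

$$\Gamma\ge3/4,\qquad|x_\varepsilon|\le2r_1,\qquad|\psi|\le2/r_J.\tag{5.3}$$

In dimension $d$, take independent sign families $\varepsilon^1,\dots,\varepsilon^d$ and define

$$f(x,\xi)=\sum_{a=1}^dF_{\varepsilon^a}(x_a)+\xi^{\mathrm T}\phi(x),\qquad\phi(x)=(x/\sqrt d,\,1),\quad\xi\sim N(0,I_{d+1}).\tag{5.4}$$

These problems belong to $\mathcal P$ when $r_1\le2\eta\omega(2)$ and $2r_1\sqrt d\le R$. Through Section 5.4, expectations include the random signs.

### 5.2. Distribution of observations

For a signed measure $\nu$, write $\nu(h)=\int h\,\mathrm d\nu$ and let $\|\nu\|$ be its total variation norm.

**Lemma 5.2.** Run a method of expected cost at most $k$ on (5.4), with $m=2$ in the case of Family B. Fix a coordinate $a$ and write $\varepsilon=\varepsilon^a$. Let $\mathcal F_0$ be generated by the internal randomness and the signs of the other coordinates. Given $\mathcal F_0$, the data are equivalent to observations

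$$y_t=\nu_t(h_\varepsilon)+z_t,\qquad1\le t\le\tau.\tag{5.5}$$

Here $\tau$ is a stopping time for $\mathcal F_t=\sigma(\mathcal F_0,y_1,\dots,y_t)$, the measure $\nu_t$ is $\mathcal F_{t-1}$-measurable, and $z_t$ is standard normal and independent of $(\mathcal F_{t-1},\varepsilon)$. The loads $N^a=\sum_{t\le\tau}\|\nu_t\|^2$ satisfy $\sum_a\mathbb EN^a\le23dk$.

*Proof.* Apply Gram–Schmidt to the vectors $\phi(x)$ queried on each sample. A query whose vector is in the span of the earlier ones can be discarded. Indeed, for $m=2$ it repeats a point, and in Family A the unknown part of $f$ is affine.

Every other query is equivalent to observing a known combination $\sum_ic_if(x^i,\xi)$ of values of one sample, where $\sum_ic_i\phi(x^i)$ is a unit vector orthogonal to the earlier ones. Its noise is a fresh standard normal variable. With $u=\sum_ic_ix^i$ and $s=\sum_ic_i$, we have

$$\|u\|^2+ds^2=d.\tag{5.6}$$

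Subtract the known terms. In Family A we obtain (5.5) with a point mass of weight $-u_a$, and $\sum_au_a^2\le d$.

In Family B the signal is $-\frac32(c_1\Phi_\varepsilon(x)+c_2\Phi_\varepsilon(x'))$, where $x,x'$ are the $a$th coordinates of the two points. For a first query take $c_2=0$ and $x'=x$. If $|x|,|x'|\ge1$, take $\nu_t=0$. Otherwise we may assume $|x'|<1$ and write

$$c_1\Phi_\varepsilon(x)+c_2\Phi_\varepsilon(x')=c_1\int_{x'}^xh_\varepsilon+s\int_{-1}^{x'}h_\varepsilon.$$

Since $c_1(x-x')=u_a-sx'$, this gives $\|\nu_t\|\le\frac32(|u_a|+3|s|)$. By (5.6), the squares sum over $a$ to at most $\frac94\cdot10d\le23d$. ∎

We set $\nu_t=0$ for $t>\tau$.

### 5.3. Information analysis

Fix $a$. Put $\chi_{(j)}\equiv1$ in Family A and $\chi_{(j)}=\chi_{\pi_j}$ in Family B, and define

$$S_j(t)=\sum_{s\le t}\nu_s(\chi_{(j)})z_s,\qquad N(t)=\sum_{s\le t}\|\nu_s\|^2.$$

We omit the argument when $t=\tau$.

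In Family B, call level $j$ *exposed by time $t$* if $r_j\max(|S_j(s)|,\sqrt{N(s)})>1/8$ for some $s\le t$. Let $\ell_t$ be the largest such level, or $0$ if there is none. Let $D(x)$ be the number of $j\le J$ with $x\in I_{\pi_j}$. The next lemma says that a method cannot locate the path far below the exposed levels.

**Lemma 5.3.** In Family B, for all $t\ge0$, $x\in\mathbb R$ and integers $i\ge1$,

$$\mathbb P\big(D(x)-\ell_t\ge i\mid\mathcal F_t\big)\le2i(2/3)^i.$$

In particular, $\mathbb E[(D(x)-\ell_t)_+^3\mid\mathcal F_t]\le C$.

*Proof.* Fix the data up to time $t$. The residuals $z_s=y_s-\nu_s(h_\varepsilon)$, and hence $\ell_t$, are now functions of $\varepsilon$. The posterior probability $p(\varepsilon)$ is proportional to $\exp(-\frac12\sum_{s\le t}z_s^2)$.

The words whose intervals contain $x$ form a chain $u_1,u_2,\dots$ with $|u_j|=j-1$. Let $E$ be the event in the statement, take $\varepsilon\in E$, and write $D=D(x)$. Then $\pi_j=u_j$ for $j\le D$. For $Z\subseteq\{D-i+1,\dots,D-1\}$, let $\varepsilon^Z$ be obtained by reversing the signs at the words $u_j$, $j\in Z$. None of these levels is exposed, so

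$$\log\frac{p(\varepsilon^Z)}{p(\varepsilon)}\ge-2\sum_{j\in Z}r_j|S_j(t)|-2N(t)\Big(\sum_{j\in Z}r_j\Big)^2\ge-\frac{i-1}4-2\Big(\frac2{15}\Big)^2\ge-\frac i4.$$

The map $(\varepsilon,Z)\mapsto\varepsilon^Z$ is at most $i$-to-one. To see this, note that the depth of $x$ under $\varepsilon^Z$ is $\min(Z\cup\{D\})$, which leaves at most $i$ possible values of $D$. Given $D$, one recovers $\varepsilon$, and then $Z$, by directing the signs at $u_{D-i+1},\dots,u_{D-1}$ along the chain.

Summing $p(\varepsilon^Z)$ over all pairs gives $2^{i-1}e^{-i/4}p(E)\le i$. The claim follows from $e^{1/4}<4/3$. ∎

**Lemma 5.4.** In both families, every square-integrable $\mathcal F_\tau$-measurable variable $T_a$ satisfies

$$\mathbb E[T_a\psi]\le C\,\|T_a\|_{L^2}\sqrt{\mathbb EN}.$$

The constant does not depend on $J$ or on the radii.

*Proof.* Suppose a sign $\varepsilon_\circ$ enters $h_\varepsilon$ through the term $r\varepsilon_\circ\chi_\circ$. By the Gaussian likelihood of (5.5), its conditional mean given $\mathcal F_\tau$ and all other signs is

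$$\tanh\Big(r\sum_t\nu_t(\chi_\circ)z_t+r^2\varepsilon_\circ\sum_t\nu_t(\chi_\circ)^2\Big).\tag{5.7}$$

In Family B, write $\psi=\sum_v\mathbf 1\{v\text{ is on the path}\}\,\varepsilon_v/r_{|v|+1}$, and note that the indicator does not depend on $\varepsilon_v$. In either family we may therefore replace each sign in $\psi$ by (5.7) without changing $\mathbb E[T_a\psi]$. Call the resulting variable $W$, and put

$$W_0=\sum_{j=1}^J\sigma_j\frac{\tanh(r_jS_j)}{r_j}.$$

Splitting the following sum at $r_j\sqrt N=1$ gives

$$|W-W_0|\le\sum_j\min(r_jN,2/r_j)\le4\sqrt N.$$

By the Cauchy–Schwarz inequality, it suffices to prove $\mathbb EW_0^2\le C\,\mathbb EN$.

*Family A.* All the $S_j$ equal one stopped martingale $S$, and $\mathbb ES^2=\mathbb EN$. The numbers $\tanh(r_j|S|)/r_j$ are nondecreasing in $j$ and lie in $[0,|S|]$. Their alternating sum is at most $|S|$ in absolute value, as required.

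*Family B.* Define

$$\tilde S_j(t)=\sum_{s\le t}\mathbf 1\{j>\ell_{s-1}\}\,\nu_s(\chi_{\pi_j})z_s,\qquad P_t=\sum_{j=1}^J\max(1,j-\ell_t)^2\,\tilde S_j(t)^2.$$

Each $\tilde S_j$ is a martingale given $\varepsilon$, and $\ell_t$ is nondecreasing. With $\nu=\nu_{t+1}$, it follows that

$$\mathbb E[P_{t+1}-P_t\mid\mathcal F_t,\varepsilon]\le\sum_{j>\ell_t}(j-\ell_t)^2\nu(\chi_{\pi_j})^2\le\|\nu\|\int(D(x)-\ell_t)_+^3\,\mathrm d|\nu|(x).$$

Condition on $\mathcal F_t$ and apply Lemma 5.3 to get $\mathbb E[P_{t+1}-P_t]\le C\,\mathbb E\|\nu_{t+1}\|^2$. Summation and Fatou's lemma give $\mathbb EP_\tau\le C\,\mathbb EN$.

Let $\ell=\ell_\tau$. For $j>\ell$ we have $S_j=\tilde S_j(\tau)$. These levels contribute to $|W_0|$ at most

$$\sum_{j>\ell}|S_j|\le\Big(\sum_{i\ge1}i^{-2}\Big)^{1/2}\sqrt{P_\tau}\le2\sqrt{P_\tau}.$$

If $\ell\ge1$, the remaining levels contribute at most $2/r_\ell$. Up to and including the first time at which level $\ell$ is exposed, $\tilde S_\ell$ equals $S_\ell$, and afterwards it is constant. Hence $1/(8r_\ell)\le\sqrt{P_\tau}+\sqrt N$. Altogether $|W_0|\le18\sqrt{P_\tau}+16\sqrt N$, which finishes the proof. ∎

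### 5.4. Optimal rates for strongly convex objectives

**Theorem 5.5.** There are an absolute constant $c>0$, a constant $C=C(L)$ and a threshold $k_0=k_0(d,L,R,\omega)$ such that, for all $k\ge k_0$, $0\le\delta\le\sqrt{d/k}$ and $2\le m\le\infty$,

$$c\,\frac dk\,\Lambda_m^2\le V_m(k,\delta)\le C\,\frac dk\,\Lambda_m^2,$$

where $\Lambda_m$ is defined in (1.2).

*Proof.* The upper bounds follow from Theorems 3.2 and 4.3. (For $m=2$ and $\delta=0$ there is nothing to prove: $\omega(r)\ge\omega(1)r$ on $(0,1]$ gives $\Lambda_2=\infty$.) For the lower bound it suffices to treat $\delta>0$, by monotonicity.

Take an admissible method with finite error. Run it on Family B if $m=2$ and on Family A otherwise. Choose an absolute $C_0\ge1$ such that the bound in Lemma 5.4 is at most $C_0\sqrt k\,\|T_a\|_{L^2}$ whenever $\mathbb EN\le46k$. Set

$$r_1=\frac1{8C_0\sqrt k},\qquad\delta_0=\frac{r_1\sqrt d}{16}.$$

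For large $k$, the problems (5.4) lie in $\mathcal P$.

Suppose first that $\delta\le\delta_0$, and let $J$ be the largest odd integer with $r_J\ge16\delta/\sqrt d$. Let $b=\mathbb E[T\mid\varepsilon^1,\dots,\varepsilon^d]-x_*$, so that $\|b\|\le\delta$. By Lemma 5.2 and Markov's inequality, at least $d/4$ coordinates satisfy both $\mathbb EN^a\le46k$ and $\|b_a\|_{L^2}\le2\delta/\sqrt d$. For each of them, Lemma 5.4 and (5.3) give

$$\begin{aligned}\Gamma=\mathbb E[T_a\psi]-\mathbb E[b_a\psi]&\le C_0\sqrt k\,\big(\|T_a-x_{*,a}\|_{L^2}+2r_1\big)+\frac{4\delta}{r_J\sqrt d}\\&\le C_0\sqrt k\,\|T_a-x_{*,a}\|_{L^2}+\tfrac12.\end{aligned}$$

Since $\Gamma\ge3/4$, summing over these coordinates yields

$$\mathbb E\|T-x_*\|^2\ge\frac{\Gamma^2}{36C_0^2}\,\frac dk.\tag{5.8}$$

We now compare $\Gamma$ with $\Lambda_m$. The function $\gamma=\gamma_m$ is nondecreasing and at most $1$. The integral of $\gamma(r)/r$ over $[r_{j+1},r_j]$ is at most $\omega(r_j)\log16$ in Family A and at most $\log(1/\eta)$ in Family B. By (5.1), (5.2) and $r_{J+2}<16\delta/\sqrt d$,

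$$\int_{\delta/\sqrt d}^{1/\sqrt k}\gamma(r)\frac{\mathrm dr}r\le\log(128C_0)+\int_{r_{J+2}}^{r_1}\gamma(r)\frac{\mathrm dr}r\le C\Gamma.$$

Multiplying both limits of the left integral by $\sqrt d$ increases it by at most $(\gamma(\rho_k)-\gamma(0+))\log\sqrt d$. This is at most $1$ for large $k$. Thus $\Lambda_m\le C\Gamma$, and (5.8) proves the claim.

If $\delta>\delta_0$, then $\Lambda_m\le1+\log(128C_0)$. Either the worst-case error is at least $\delta_0^2=cd/k$, or Jensen's inequality shows that the bias is at most $\delta_0$ throughout $\mathcal P$. In the latter case (5.8) applies with $\delta_0$. In both cases the error is at least $cd/k$. ∎

Taking $\delta=0$ gives the following criterion.

**Corollary 5.6.** Let $m\ge2$. An unbiased $m$-point estimator of $x_*$ with bounded variance and bounded expected cost on $\mathcal P$ exists if and only if

$$m\ge3\qquad\text{and}\qquad\int_0^1\omega(r)\frac{\mathrm dr}r<\infty.$$

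In that case, for large $k$, it can attain the unconstrained minimax order $d/k$.

**Remark 5.1 (Stochastic gradients).** The case $m=2$ of Theorem 5.5 also holds for methods using one gradient per sample and $k'$ gradients on average, with $d/k$ replaced by $1/k'$ throughout.

For the lower bound, a gradient of (5.4) in Family B consists of $d$ observations of the form (5.5). Each has $\|\nu_t\|=\frac32\sqrt d$ for one coordinate and $\nu_t=0$ for the others, so Lemma 5.2 holds with $k=dk'$. For the upper bound, repeat Section 3 with $g_t=\nabla f(X_{t-1},\xi_t)$, $q_t=0$ and $d$ replaced by $1$.

The gradients of (5.4) have bounded second moments on the unit ball. The case $\omega\equiv1$ therefore shows that the squared logarithm of [1] is necessary.

**Remark 5.2 (The hypothesis in [12]).** For $\omega\equiv1$, squared bias $O(k^{-1-\kappa})$ forces error at least $c\kappa^2d\log^2k/k$ for all sufficiently large $k$. So no method has both this bias and error $O(1/k)$ uniformly over objectives with Lipschitz gradients. Under a Lipschitz Hessian, Lemma 3.1 does give a rate $O(1/k^2)$, but for the mean iterate: $F(\mathbb EX_k)-F(x_*)=O(1/k^2)$.

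### 5.5. Analytic objectives

The two-point obstruction persists for analytic objectives, even if cost and variance need not be bounded uniformly. Let $\mathcal B$ be the real Banach space of bounded holomorphic functions on the strip $|\operatorname{Im}z|<1$ that are real on $\mathbb R$. For $\Phi\in\mathcal B$ with $\|\Phi\|_\infty<1/4$, consider

$$f(x,\xi)=\tfrac34x^2-\Phi(x)+\xi^{\mathrm T}(x,1),\qquad\xi\sim N(0,I_2).\tag{5.9}$$

By Cauchy's estimates these problems lie in $\mathcal P$ with $d=1$, $L=2$, $R=1$ and $\omega(r)=\min(1,r)$. Theorem 4.3 thus provides an unbiased three-point estimator for them.

**Theorem 5.7.** Suppose a method obtains from each sample either at most two values or one derivative. Then on some problem (5.9) it is biased, has infinite variance, or has infinite expected cost.

*Proof.* Suppose not. As in Lemma 5.2, the observations reduce to $y_t=\lambda_t(\Phi)+z_t$ for $t\le\tau$. Here $\lambda_t(\Phi)$ is either $\Phi'(x)$, or $c_1\Phi(x)+c_2\Phi(x')$ with $(c_1x+c_2x')^2+(c_1+c_2)^2=1$.

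The likelihood on $\{\tau=t\}$ is continuous in $\Phi$. By Fatou's lemma, $\Phi\mapsto\mathbb E_\Phi T^2$ is lower semicontinuous. Baire's theorem then gives an open ball $\mathcal U$ of problems on which $\mathbb E_\Phi T^2\le M$ for some $M<\infty$.

The laws of the first $t$ observations are equivalent for all $\Phi$. Hence the points at which a derivative is requested with positive probability form a countable set independent of $\Phi$. By the implicit function theorem, the derivative of $x_*(\Phi)$ in a direction $\Psi$ is $\Psi'(x_*)/F''(x_*)$. In particular $x_*(\mathcal U)$ contains an interval, and we fix $\Phi\in\mathcal U$ with $x_*$ outside the countable set.

For $0<w\le1$, let $\Psi_w(x)=(x-x_*)\exp(-(x-x_*)^2/w^2)$. Then $\Psi_w\in\mathcal B$ and $\Psi_w'(x_*)=1$. On $\mathbb R$ we have $|\Psi_w|\le w$ and $|\Psi_w'(x)|\le C/(1+|x|)$.

We claim that $|\lambda_t(\Psi_w)|\le C$. This is clear for derivatives. For values, label the points so that $|x'|\le|x|$. Then $|c_1+c_2|\le1$ and $|c_1(x-x')|\le1+|x'|$. Moreover,

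$$|\Psi_w(x)-\Psi_w(x')|\le C|x-x'|/(1+|x'|).$$

This follows from the mean value theorem if $xx'\ge0$ or $|x'|\le1$, and from $|x-x'|\ge1+|x'|$ otherwise. The claim follows. By the choice of $\Phi$, also $\lambda_t(\Psi_w)\to0$ almost surely as $w\to0$. Since $\mathbb E_\Phi\tau<\infty$, dominated convergence gives

$$\mathcal I_w:=\mathbb E_\Phi\sum_{t\le\tau}\lambda_t(\Psi_w)^2\longrightarrow0.\tag{5.10}$$

Now fix $w$. For small $s$, the function $\Phi+s\Psi_w$ lies in $\mathcal U$. The Kullback–Leibler divergence of the law of the data under $\Phi$ from its law under $\Phi+s\Psi_w$ is $s^2\mathcal I_w/2$. It bounds $\int(\sqrt p-\sqrt q)^2$, where $p,q$ are the two densities. Unbiasedness and the Cauchy–Schwarz inequality give

$$|x_*(\Phi+s\Psi_w)-x_*(\Phi)|^2\le\int T^2(\sqrt p+\sqrt q)^2\int(\sqrt p-\sqrt q)^2\le2Ms^2\mathcal I_w.$$

Divide by $s^2$ and let $s\to0$. Since $F''\le2$, we obtain $\mathcal I_w\ge1/(8M)$ for every $w$, contradicting (5.10). ∎

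## 6. Conclusions

We have determined the minimax tradeoff between bias, mean squared error and expected cost in strongly convex gradient-free optimization, for every modulus of the Hessian and every number $m\ge2$ of evaluations per sample. Two evaluations attain the optimal error $d/k$ but never allow exact unbiasedness at finite variance and cost. Three evaluations allow it precisely under Dini's condition, and they match unrestricted access to function values up to a constant.

The bounds hold beyond a threshold $k_0$ that does not depend on $\delta$. We have not optimized this threshold or the dependence of the upper constant on $L$.
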